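# Exact controllability of second-order port-Hamiltonian systems from few inputs by lossless boundary coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scalar inputs a second-order port-Hamiltonian system with $n$ components needs for exact controllability when its boundary ports are closed by a static feedback of Robin type. Let $n_\pm$ be the numbers of positive and negative eigenvalues of $iP_2$, where $P_2$ is the leading coefficient, and let $\nu=\max(n_+,n_-)$. For every $C^1$ Hamiltonian density $\mathcal H$, a lossless feedback and $\nu$ collocated inputs and outputs at one end give exact controllability and observability in every positive time. If $\mathcal H\in C^{1,1}$ and the eigenvalues of $P_2\mathcal H$ have constant multiplicities, then one input and one output suffice, whatever $n$ is. Neither hypothesis can be dropped. For a Baire generic $C^1$ density with simple eigenvalues, and for certain smooth densities with varying multiplicities, no feedback of Robin type allows fewer than $\nu$ inputs.

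## 1. Introduction

A structure assembled from several beams has many boundary ports but usually few actuators. The unused ports can still be connected to each other, and one would like this connection to carry the effect of the actuators to the whole structure. In finite dimensions this is well understood. Feedback reduces a controllable system to a controllable single-input system [13, 23], and for a minimal system almost every static output feedback allows such a reduction [7]. In infinite dimensions it is no longer enough to split multiple eigenvalues, because exact controllability from one input requires them to be separated uniformly.

We study this question for the systems

$$
\begin{aligned}
\frac{\partial x}{\partial t}&=\Big(P_2\frac{\partial^2}{\partial\zeta^2}+P_1\frac{\partial}{\partial\zeta}+P_0(\zeta)\Big)\mathcal H(\zeta)x,\qquad \zeta\in(0,1),\ t>0,\\
\begin{pmatrix}-(Nh)(0,t)\\ (Nh)(1,t)\end{pmatrix}&=K\begin{pmatrix}h(0,t)\\h(1,t)\end{pmatrix}+Bu(t),\qquad y(t)=C\begin{pmatrix}h(0,t)\\h(1,t)\end{pmatrix}.
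\end{aligned}\tag{1.1}
$$

Here $x(\zeta,t)\in\mathbb F^n$, $u(t),y(t)\in\mathbb F^m$, $h=\mathcal Hx$ and $Nh=P_2h'+\frac12P_1h$. We refer to $K\in\mathbb F^{2n\times2n}$ as a feedback of Robin type and call it *lossless* if $K^*=-K$.

These boundary conditions are singled out by the well-posedness criterion of Elghazi, Jacob and Zwart [9]. Take a well-posed system with a full set of $2n$ boundary inputs and $2n$ outputs, apply an admissible static output feedback, and retain $m$ linear combinations of the inputs and of the outputs. By their criterion, the result has the form (1.1), up to a feedthrough term.

It is shown in [9, Theorem 4.7] that, for skew-adjoint $P_0$, all $2n$ inputs together give exact controllability in some finite time. First-order systems with full control or observation are treated in [14, 15]. The stability criteria of [2] and the observability statement in [8, Remark 4.2] require boundary information that dominates entire trace vectors. For related coupled systems and networks with few controls, one typically obtains controllability in smaller spaces [3, 6] or under Diophantine conditions on the lengths, see [6] and [1, Theorem 1.11].

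Let $n_\pm$ be the numbers of positive and negative eigenvalues of $iP_2$, and let $\nu=\max(n_+,n_-)$. For real systems $\nu=n/2$. Theorem 4.2 shows that for $\mathcal H\in C^1$ and arbitrary bounded $P_0$, a lossless feedback and $\nu$ inputs at one end give exact controllability in every positive time. Our main result, Theorem 4.4, lowers this number to **one** if $\mathcal H\in C^{1,1}$ and the eigenvalues of $P_2\mathcal H$ have constant multiplicities. No arithmetic condition is needed. Theorems 5.1 and 5.2 show that, within the class (1.1), the number returns to $\nu$ in general if $C^{1,1}$ is weakened to $C^{1,\alpha}$ for all $\alpha<1$, or if the multiplicities may vary.

The feedback in the main result is built from the Calogero–Moser matrix, whose commutator with a diagonal matrix is diagonal up to rank one [17, 20]. At high frequencies the branches of the system can exchange only a bounded amount of power through the boundary. The commutator identity then forces the single output to see all of them.

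Section 2 collects preliminaries, and Section 3 derives a criterion for observability in arbitrary time. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 treats Schrödinger equations and beams, and Section 7 concludes.

**Notation.** Throughout, $\mathbb F\in\{\mathbb R,\mathbb C\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\mathrm L^2$ norm or an operator norm, $e_j$ for the standard basis vectors, and $[Y,Z]=YZ-ZY$. The symbol $\lesssim$ denotes an inequality up to a constant. Real systems are complexified when necessary, which affects neither controllability nor observability.

## 2. Boundary control and observation systems

The following hypotheses on the coefficients, which are those of [9], hold throughout.

**Assumption 2.1.** The matrix $P_2\in\mathbb F^{n\times n}$ is invertible and skew-adjoint, $P_1\in\mathbb F^{n\times n}$ is self-adjoint, and $P_0\in\mathrm L^\infty((0,1);\mathbb F^{n\times n})$. The density $\mathcal H\in C^1([0,1];\mathbb F^{n\times n})$ is self-adjoint and positive definite at every point.

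Let $X=\mathrm L^2((0,1);\mathbb F^n)$ with $\langle x,z\rangle_X=\int_0^1z^*\mathcal Hx\,d\zeta$. On $D(\mathcal A)=\{x: h=\mathcal Hx\in\mathrm H^2\}$ define

$$
\mathcal Ax=P_2h''+P_1h'+P_0h,\qquad \mathcal B_ex=\begin{pmatrix}-(Nh)(0)\\(Nh)(1)\end{pmatrix},\qquad \mathcal C_ex=\begin{pmatrix}h(0)\\h(1)\end{pmatrix}.
$$

Let $P\in\mathcal L(X)$ be multiplication by $P_0\mathcal H$, and let $A_K$ be the restriction of $\mathcal A$ to $\ker(\mathcal B_e-K\mathcal C_e)$. Integration by parts gives

$$
\langle(\mathcal A-P)x,z\rangle_X+\langle x,(\mathcal A-P)z\rangle_X=(\mathcal C_ez)^*\mathcal B_ex+(\mathcal B_ez)^*\mathcal C_ex.\tag{2.1}
$$

**Theorem 2.2** ([9, Theorems 3.4 and 3.5]). *For every $K$, system (1.1) with $B=C=I$ is well-posed. That is, $A_K$ generates a $C_0$-semigroup, and for each $T>0$ the map $(x(0),u)\mapsto(x(T),y)$ is bounded on $X\times\mathrm L^2((0,T);\mathbb F^{2n})$.*

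Hence (1.1) is well-posed for all $K,B,C$. By Rellich's theorem, $A_K$ has compact resolvent.

**Definition 2.3.** System (1.1) is *exactly controllable in time $T$* if every state can be reached from $0$ at time $T$ with an input in $\mathrm L^2$. It is *exactly observable in time $T$* if $\|x(0)\|_X\lesssim\|y\|_{\mathrm L^2(0,T)}$ whenever $u=0$.

**Remark 2.4.** Consider the operator defined like $A_K$ from the *dual data* $(-P_2,-P_1,P_0^*,\mathcal H,K^*)$. By (2.1) it is a restriction of $A_K^*$. Both operators are generators, so they coincide. Again by (2.1), solutions with $x(0)=0$ satisfy

$$
\langle x(T),z\rangle_X=\int_0^T\big(B^*\mathcal C_ee^{(T-t)A_K^*}z\big)^*u(t)\,dt,\qquad z\in D(A_K^*).
$$

Thus exact controllability in time $T$ is equivalent to exact observability in time $T$ for the dual data with output matrix $B^*$.

If $K$ is lossless, then $A_s:=A_K-P$ is skew-adjoint and $A_K^*=-(A_s-P^*)$ generates a group. By time reversal, exact controllability is then equivalent to exact observability of (1.1) with $C=B^*$ and with $P_0$ replaced by $-P_0^*$.

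**Theorem 2.5** ([22, Theorem 6.4.2]). *Let $C_1$ be an admissible observation operator for the generator $A_1$, and let $(A_1,C_1)$ be exactly observable in time $T_0$. Let $(A_2,C_2)$ be a finite-dimensional observable pair with the same output space. If $A_1$ and $A_2$ have no common eigenvalue, then $(A_1\oplus A_2,[\,C_1\ C_2\,])$ is exactly observable in every time $T>T_0$.*

We shall use a version of the Hautus test [21] in which the boundary condition appears as a residual. Put

$$
\delta(\mathcal H,K,C)=\inf\big\{\|(\lambda-\mathcal A)x\|+|\mathcal B_ex-K\mathcal C_ex|+|C\mathcal C_ex|\ :\ \lambda\in\mathbb C,\ x\in D(\mathcal A),\ |\mathcal C_ex|=1\big\}.
$$

**Lemma 2.6.** *The function $\delta$ is $1$-Lipschitz in $K$ and in $C$, and upper semicontinuous in $\mathcal H$ for the uniform norm. It does not change if $P_2,P_1,P_0,K$ all change sign. If (1.1) is exactly observable in some time, then $\delta>0$.*

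*Proof.* In terms of $h$, the set over which the infimum is taken does not depend on $\mathcal H$, and $\mathcal H$ enters only through $\lambda\mathcal H^{-1}h$. This gives the continuity properties. The sign symmetry follows on replacing $\lambda$ by $-\lambda$.

Assume exact observability in time $T$. Let $\Psi:X\to\mathrm L^2(0,T)$ be the bounded extension of $x\mapsto\mathcal C_ee^{\cdot A_K}x$. For $x\in D(\mathcal A)$ put

$$
f=(\lambda-\mathcal A)x,\qquad v=\mathcal B_ex-K\mathcal C_ex,\qquad \ell=\|e^{\lambda\cdot}\|_{\mathrm L^2(0,T)}.
$$

The function $e^{\lambda t}x$ solves the system with boundary input $e^{\lambda t}v$ and distributed input $e^{\lambda t}f$. Theorem 2.2 and Duhamel's formula give

$$
\|e^{\lambda\cdot}\mathcal C_ex-\Psi x\|_{\mathrm L^2(0,T)}\lesssim\ell(\|f\|+|v|).
$$

Therefore $\|\Psi x\|\lesssim\|x\|_X\lesssim\|C\Psi x\|\lesssim\ell(\|f\|+|v|+|C\mathcal C_ex|)$. Using the displayed estimate once more, we get the same bound for $\ell|\mathcal C_ex|$. The constants do not depend on $\lambda$, so $\delta>0$. ∎

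## 3. Analysis of high frequencies

Put $S=iP_2$ and $J=\operatorname{diag}(I_{n_+},-I_{n_-})$. The matrix $\mathcal HS$ is self-adjoint for the inner product given by $\mathcal H^{-1}$. Its eigenvalues are real and nonzero, and its eigenspaces are mutually orthogonal for both $\mathcal H^{-1}$ and $S$. Let $E_\pm(\zeta)$ be the sums of the eigenspaces for the positive and the negative eigenvalues, so that $\dim E_\pm=n_\pm$.

The next assumption is used only where it is mentioned.

**Assumption 3.1.** The density $\mathcal H$ belongs to $C^{1,1}$. The matrices $P_2,P_1,\mathcal H$ are block diagonal for a common partition, possibly with a single block. In each block, the number of distinct eigenvalues of $P_2\mathcal H(\zeta)$ does not depend on $\zeta$.

Every constant density satisfies this assumption. It places no restriction on $P_0$, and eigenvalues of different blocks may cross.

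**Lemma 3.2.** *(a) There is an invertible matrix function $V=[\,V_+\ V_-\,]$ of class $C^1$ with $\operatorname{ran}V_\pm=E_\pm$ and*

$$
V^*SV=J,\qquad V^*\mathcal H^{-1}V=R=\operatorname{diag}(R_+,R_-).
$$

*(b) Under Assumption 3.1 one can choose $V\in C^{1,1}$ with $R$ diagonal and with the following property. Let $a_j=(JR)_{jj}$ and $Q=2V^*P_2V'+V^*P_1V$. Then, for all $j,l$, either $Q_{jl}\equiv0$ or $a_j-a_l$ has no zero. Moreover, $V$ is smooth if $\mathcal H$ is smooth, and $V_-=\overline{V_+}$ if $\mathbb F=\mathbb R$.*

*Proof.* Let $\Pi$ be the spectral projection of $\mathcal HS$ for a group of eigenvalues of one sign $\varepsilon$ that stays apart from the other eigenvalues. By Cauchy's formula, $\Pi$ is as regular as $\mathcal H$. The equation $Z'=[\Pi',\Pi]Z$ transports a basis of $\operatorname{ran}\Pi(0)$ to a basis of $\operatorname{ran}\Pi(\zeta)$ [16, Section II.4.2]. Replacing $Z$ by $Z(\varepsilon Z^*SZ)^{-1/2}$, we get $Z^*SZ=\varepsilon I$. Applied to the positive and to the negative eigenvalues, this proves (a).

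For (b), apply the construction to each eigenvalue $\tau(\zeta)$ of each block. Then $Z^*\mathcal H^{-1}Z=|\tau|^{-1}I$. Since $Z^*P_2Z$ is constant, the Lipschitz function $Q_Z=2Z^*P_2Z'+Z^*P_1Z$ is self-adjoint. The solution of $2i\varepsilon U'=Q_ZU$, $U(0)=I$, is therefore unitary and of class $C^{1,1}$, and

$$
Q_{ZU}=U^*(Q_ZU-2i\varepsilon U')=0.
$$

Assemble $V$ from the matrices $ZU$. Then $Q_{jl}$ vanishes unless the columns $j$ and $l$ belong to different eigenvalues of the same block, and $a_j$ is the reciprocal of the eigenvalue belonging to column $j$. If $\mathbb F=\mathbb R$, then $\overline S=-S$, so we may construct $V_+$ and set $V_-=\overline{V_+}$. ∎

**Definition 3.3.** A *high-frequency sequence* of sign $\sigma\in\{+,-\}$ consists of $x_r\in D(A_K)$ and $\omega_r=\sigma k_r^2$ with $k_r\to\infty$, such that

$$
\|h_r\|^2+k_r^{-2}\|h_r'\|^2=1,\qquad \|f_r\|=o(k_r),\quad\text{where } f_r=(A_K-i\omega_r)x_r.
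$$

It is a *quasimode* if $\|f_r-\gamma_rx_r\|\to0$ for some real $\gamma_r$ with $|\gamma_r|\le\|P\|$. We usually omit the index $r$.

**Lemma 3.4.** *There are constants $c_0,c_1>0$, independent of $K$, such that every high-frequency sequence of sign $\sigma$ satisfies*

$$
\limsup|\mathcal C_ex|\le c_1,\qquad \liminf|h(0)|\ge c_0,\qquad \operatorname{dist}(h(0),E_\sigma(0))\to0.
$$

*Proof.* We treat $\sigma=+$; otherwise the two blocks exchange roles. Let $p=V^{-1}h$ and $q=k^{-1}V^{-1}h'$, split according to $J$. Put $z_\pm=(p_\pm,q_\pm)$ and $\eta=|p|+|q|+k^{-1}|f|$. For large $r$ we have $\|\eta\|\lesssim1$. The equation $Sh''+iP_1h'+iP_0h+k^2\mathcal H^{-1}h=if$ gives

$$
p_\pm'=kq_\pm+O(\eta),\qquad q_\pm'=\mp kR_\pm p_\pm+O(\eta).
$$

Hence the functions $\mathcal E_\pm=p_\pm^*R_\pm p_\pm\pm|q_\pm|^2$ satisfy $|\mathcal E_\pm'|\lesssim|z_\pm|\eta$, and so

$$
\sup_{[0,1]}|\mathcal E_\pm|\lesssim\|z_\pm\|.\tag{3.1}
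$$

These constants do not involve $K$.

The boundary condition gives $|q(0)|+|q(1)|\le c_Kk^{-1}(|p(0)|+|p(1)|)$, and $c_Kk^{-1}\to0$. Thus (3.1) bounds $p(0)$ and $p(1)$ for large $r$ by a constant independent of $K$. This is the first claim, and it follows that $q(0),q(1)\to0$.

Next,

$$
(\operatorname{Re}p_-^*q_-)'=k\big(|q_-|^2+p_-^*R_-p_-\big)+O(\eta^2).
$$

Integration yields $\|z_-\|^2=O(k^{-1})$. By (3.1), $\mathcal E_-(0)\to0$ and hence $p_-(0)\to0$, which is the third claim.

Finally, $\mathcal E_+'\lesssim\mathcal E_++|z_-|^2+k^{-2}|f|^2$. The normalization and Gronwall's inequality give

$$
1\lesssim\|z_+\|^2+o(1)\lesssim|p_+(0)|^2+o(1).
$$

This is the second claim. ∎

For skew-adjoint generators, the Hautus test is known to characterize exact observability in some time, see [19]. For our systems it gives every positive time, and $P_0$ may be arbitrary. The proof combines Friedrichs' method of similar operators [10] with an argument of Ingham type, cf. [18].

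**Theorem 3.5.** *Let $K^*=-K$. The following statements are equivalent.*

1. *System (1.1) is exactly observable in some time.*
2. *$\delta(\mathcal H,K,C)>0$.*
3. *No eigenvector of $A_K$ satisfies $C\mathcal C_ex=0$, and no quasimode satisfies $C\mathcal C_ex_r\to0$.*
4. *System (1.1) is exactly observable in every time $T>0$.*

*Proof.* Clearly 4 implies 1, and 1 implies 2 by Lemma 2.6. Assume 2. An eigenvector with $C\mathcal C_ex=0$ would have $\mathcal C_ex=0$ and $\mathcal B_ex=0$, hence zero Cauchy data, which is impossible. A quasimode with $C\mathcal C_ex_r\to0$ would have $\mathcal C_ex_r\to0$, contrary to Lemma 3.4. So 2 implies 3. It remains to show that 3 implies 4.

*Step 1: the Hautus inequality.* We claim that

$$
\|x\|_X\lesssim\|(\lambda-A_K)x\|_X+|C\mathcal C_ex|,\qquad x\in D(A_K),\ \lambda\in\mathbb C.\tag{3.2}
$$

Otherwise there are unit vectors $x_r$ and numbers $\lambda_r$ for which the right side tends to zero. Then $\operatorname{Re}\lambda_r=\operatorname{Re}\langle Px_r,x_r\rangle_X+o(1)$. If $(\lambda_r)$ has a bounded subsequence, compactness of the resolvent yields an eigenvector with $C\mathcal C_ex=0$. If not, a subsequence of $(x_r)$, multiplied by bounded normalizing factors, is a quasimode with $C\mathcal C_ex_r\to0$. Both cases contradict 3.

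*Step 2: the spectrum of $A_s$ is sparse.* Fix $G>0$. For large $|\omega|$, the operator $A_s=A_K-P$ has at most $n$ eigenvalues in $i[\omega-G,\omega+G]$, counted with multiplicity. Indeed, a spectral subspace of larger dimension contains an $x\ne0$ with $h(0)=0$ and $\|(A_s-i\omega)x\|_X\le G\|x\|_X$. A sequence of such vectors contradicts Lemma 3.4 with $P_0=0$.

Divide the spectrum into chains by linking eigenvalues at distance less than $G$. Applying the above with $nG$ in place of $G$, we see that all chains are finite and that all but finitely many have at most $n$ members.

*Step 3: block diagonalization.* Form the chains for a number $g>4\|P\|$, to be fixed below. Let $\Pi_p$ be the corresponding spectral projections of $A_s$, and let $X_p=\operatorname{ran}\Pi_p$. For $Z\in\mathcal L(X)$ put $\mathcal DZ=\sum_p\Pi_pZ\Pi_p$.

Choose $\varphi\in\mathrm L^1(\mathbb R)$ with $\int\varphi(t)e^{it\xi}dt=i/\xi$ for $|\xi|\ge1$. This is possible because every function in $\mathrm H^1(\mathbb R)$ is the Fourier transform of an integrable function. Define

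$$
\Gamma Z=\int_{\mathbb R}\varphi(gt)\,e^{tA_s}(Z-\mathcal DZ)e^{-tA_s}\,dt
$$

as a strong integral. Then $\|\Gamma\|\le2\|\varphi\|_{\mathrm L^1}/g$. Comparing matrix entries in an orthonormal eigenbasis of $A_s$, we see that $\Gamma Z$ preserves $D(A_s)$ and that $[A_s,\Gamma Z]=\mathcal DZ-Z$.

Fix $g$ so large that $6\|\Gamma\|\|P\|\le1$. Then

$$
Z\mapsto P+P\,\Gamma Z-(\Gamma Z)\mathcal DZ
$$

is a strict contraction of the ball $\|Z\|\le2\|P\|$. For its fixed point, $W=I+\Gamma Z$ is invertible and

$$
A_KW=W\tilde A,\qquad \tilde A=A_s+\mathcal DZ.
$$

The operator $\tilde A$ leaves each $X_p$ invariant. Its blocks have disjoint spectra, since $\|\mathcal DZ\|<g/2$.

Pick a point $i\omega_p$ in the $p$-th chain, and put $M_p=\tilde A|_{X_p}-i\omega_p$ and $C_p=C\mathcal C_eW|_{X_p}$. By Step 2, $\dim X_p$ and $\|M_p\|$ are bounded in $p$. So is $\|C_p\|$, because Sobolev's inequality and Theorem 2.2 give

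$$
|C_pv|^2\lesssim\int_0^1\big(|C_pe^{tM_p}v|^2+|C_pe^{tM_p}M_pv|^2\big)dt\lesssim\|v\|_X^2.
$$

For a finite sum with $v_p\in X_p$, the initial state $W\sum v_p$ produces the output $\sum y_p$, where $y_p(t)=e^{i\omega_pt}C_pe^{tM_p}v_p$. Fix $T>0$ and a nonzero $\chi\in C_c^\infty(0,T)$ with $0\le\chi\le1$. Two integrations by parts give

$$
\Big|\int\chi\,y_q^*y_p\,dt\Big|\lesssim\frac{\|v_p\|_X\|v_q\|_X}{|\omega_p-\omega_q|^2},\qquad p\ne q.\tag{3.3}
$$

*Step 4: at most $n$ blocks.* There is $c>0$ such that

$$
\int\chi\Big|\sum_{p\in\mathcal I}y_p\Big|^2dt\ge c\sum_{p\in\mathcal I}\|v_p\|_X^2\qquad\text{whenever }\#\mathcal I\le n.\tag{3.4}
$$

Suppose not, and take a sequence of examples with $\sum\|v_p\|_X^2=1$ and left side tending to zero. Choose orthonormal bases of the $X_p$. Along a subsequence, $\#\mathcal I$ and the dimensions are constant, the $M_p$, $C_p$, $v_p$ converge, and the differences $\omega_p-\omega_q$ converge in $[-\infty,\infty]$.

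Group the indices whose differences have finite limits. By (3.3), the cross terms between groups tend to zero. In some group the limit $v$ of the vectors is nonzero. After subtracting one of the frequencies of this group, we obtain a finite-dimensional limit pair $(M_\infty,C_\infty)$ with $C_\infty e^{tM_\infty}v=0$ on an interval. But this pair inherits (3.2), so it is observable. This is a contradiction.

*Step 5: conclusion.* The $\omega_p$ are $g$-separated. By (3.3) we can therefore choose $G$ so large that the cross terms with $|\omega_p-\omega_q|\ge G$ sum to at most $\frac c2\sum\|v_p\|_X^2$ in absolute value.

Link the $\omega_p$ at distance less than $G$. By Step 2, after discarding finitely many finite chains, each chain has at most $n$ members. By (3.4), the pair $(\tilde A,C\mathcal C_eW)$ is exactly observable in time $T$ on the closed span of the remaining $X_p$. The discarded part is finite-dimensional and observable by (3.2). Theorem 2.5 gives exact observability in every time greater than $T$, and $T>0$ was arbitrary. ∎

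## 4. Exact controllability and exact observability

Let $\mathfrak S$ be the real vector space of skew-adjoint matrices in $\mathbb F^{n\times n}$. We fix an arbitrary $F_1\in\mathfrak S$ and act only at $\zeta=0$:

$$
-(Nh)(0)=Fh(0)+B_0u,\qquad (Nh)(1)=F_1h(1),\qquad y=B_0^*h(0).\tag{4.1}
$$

Here $F\in\mathfrak S$ and $B_0\in\mathbb F^{n\times m}$. This is (1.1) with the lossless feedback $K=\operatorname{diag}(F,F_1)$ and $C=B^*$.

We first deal with the eigenvectors. The following lemma is a counterpart of [7] for lossless feedback.

**Lemma 4.1.** *For almost every $b\in\mathbb F^n$, the following holds for almost every $F\in\mathfrak S$: no eigenvector of $A_K$ satisfies $b^*h(0)=0$.*

*Proof.* For $\lambda\in\mathbb C$ and $a\in\mathbb C^n$, solve $\mathcal Ax=\lambda x$ with $h(1)=a$ and $(Nh)(1)=F_1a$. Write

$$
h(0)=Y(\lambda)a,\qquad -(Nh)(0)=U(\lambda)a.
$$

The matrix functions $Y$ and $U$ are entire, and $\ker Y(\lambda)\cap\ker U(\lambda)=\{0\}$. By (2.1),

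$$
\operatorname{Re}\,(Y(\lambda)a)^*U(\lambda)a>0\qquad\text{if } a\ne0,\ \operatorname{Re}\lambda>\|P\|.\tag{4.2}
$$

In particular, $\det Y$ has at most countably many zeros. For $b$ outside a countable union of proper subspaces, we thus have $b^*Y(\lambda)\ne0$ on the connected open set $\Omega=\{\lambda:Y(\lambda)\ne0\}$. Fix such a $b$.

Let $\mathfrak S_{\mathbb C}$ be the complex span of $\mathfrak S$, and let $d$ be its complex dimension. It consists of all matrices if $\mathbb F=\mathbb C$, and of the complex skew-symmetric matrices if $\mathbb F=\mathbb R$. Call $F\in\mathfrak S_{\mathbb C}$ *bad* if

$$
FY(\lambda)a=U(\lambda)a,\qquad b^*Y(\lambda)a=0\tag{4.3}
$$

for some $\lambda$ and some $a\ne0$. Necessarily $Y(\lambda)a\ne0$, so there is no bad matrix if $n=1$. For $n\ge2$, the set

$$
\mathcal M=\{(\lambda,[a])\in\Omega\times\mathbb{CP}^{n-1}:b^*Y(\lambda)a=0\}
$$

is a $\mathbb{CP}^{n-2}$-bundle over $\Omega$, hence a connected complex manifold of dimension $n-1$.

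If $\mathbb F=\mathbb C$, the first equation in (4.3) imposes $n$ independent linear conditions on $F$.

If $\mathbb F=\mathbb R$, the map $F\mapsto Fv$ with $v\ne0$ has range $\{w:v^\top w=0\}$. The equation then imposes $n-1$ conditions and is solvable only where $(Ya)^\top Ua=0$. By (4.2) with real $\lambda$ and $a$, this defines a proper analytic subset of $\mathcal M$, which has dimension at most $n-2$.

In both cases the solutions $(\lambda,[a],F)$ of (4.3) form a countable union of complex manifolds of dimension at most $d-1$. The bad matrices therefore form a null set in $\mathfrak S_{\mathbb C}$.

To pass to $\mathfrak S$, let $(\lambda_0,F_0)\in\mathbb C\times\mathfrak S$. By (4.2), $\det(U-F_0Y)\not\equiv0$. Choose a disc $D\ni\lambda_0$ and a ball $\mathcal U\subset\mathfrak S_{\mathbb C}$ around $F_0$ such that $\det(U-FY)\ne0$ on $\partial D\times\mathcal U$. The pairs $(\lambda,F)\in D\times\mathcal U$ for which (4.3) has a nonzero solution are given by a rank condition. They form an analytic set whose projection to $\mathcal U$ is proper.

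By Remmert's theorem, the image of an analytic set under a proper holomorphic map is analytic [12]. Our image is null, so it is a proper analytic subset of $\mathcal U$. A nonzero holomorphic function restricts to a nonzero real-analytic function on the real form $\mathfrak S$, so the image meets $\mathfrak S$ in a null set of $\mathfrak S$. Countably many sets $D\times\mathcal U$ cover $\mathbb C\times\mathfrak S$, and the lemma follows. ∎

**Theorem 4.2.** *Let Assumption 2.1 hold. For almost every $B_0\in\mathbb F^{n\times\nu}$ and then almost every $F\in\mathfrak S$, the system with boundary conditions (4.1) is exactly controllable and exactly observable in every time $T>0$.*

*Proof.* Since $\dim E_\pm(0)\le\nu$, the matrix $B_0^*$ is injective on $E_+(0)$ and on $E_-(0)$ for almost every $B_0$. This holds for real $B_0$ too, because a nonzero complex polynomial is nonzero almost everywhere on real space. By Lemma 3.4, no quasimode then satisfies $B_0^*h(0)\to0$.

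Lemma 4.1, applied to the first column of $B_0$, excludes unobserved eigenvectors. Theorem 3.5 gives exact observability. The same argument with $-P_0^*$ in place of $P_0$ gives exact controllability, by Remark 2.4. ∎

The passage from $\nu$ inputs to one rests on the next estimate. It bounds a weighted sum of the powers that $F$ supplies to the individual branches, and the bound does not depend on $F$.

**Lemma 4.3.** *Let Assumption 3.1 hold, and take $V$ from Lemma 3.2(b). Put $\Lambda=\operatorname{diag}(1,\dots,n)$ and $\tilde F=V(0)^*FV(0)$. There is a constant $c_2$, independent of $F\in\mathfrak S$, such that for every quasimode the functions $w=V^{-1}h$ satisfy*

$$
\limsup\big|w(0)^*[\Lambda,\tilde F]w(0)\big|\le c_2.
$$

*Proof.* All estimates below hold for sufficiently large $r$, with constants independent of $F$. We have $\|w\|\lesssim1$, $\|w'\|\lesssim k$ and $\|f\|\lesssim1$. At both endpoints, Lemma 3.4 and the boundary conditions give $|w|\lesssim1$ and $k^{-1}w'\to0$. Substituting $h=Vw$, we find

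$$
Jw''+iQw'+Q_0w+\omega Rw=iV^*f,\qquad Q_0=iV^*(P_2V''+P_1V'+P_0V)\in\mathrm L^\infty.\tag{4.4}
$$

Since $\Lambda$, $J$ and $R$ are real diagonal matrices, it follows that

$$
\Big[\operatorname{Im}w^*\Lambda Jw'\Big]_0^1=-\operatorname{Re}\sum_{j,l}j\int_0^1Q_{jl}\,\overline{w_j}\,w_l'\,d\zeta+O(1).\tag{4.5}
$$

We show that each of these integrals is $O(1)$. By (4.4), $w_j''=-\omega a_jw_j+\varrho_j$ with $\|\varrho_j\|\lesssim k$. The function

$$
\Phi=a_l\overline{w_j}w_l+\omega^{-1}\overline{w_j'}w_l'
$$

is $O(1)$ in $\mathrm L^1$ and at the endpoints, and

$$
\Phi'=(a_l-a_j)\overline{w_j}w_l'+a_l'\overline{w_j}w_l+\omega^{-1}\big(\overline{\varrho_j}w_l'+\overline{w_j'}\varrho_l\big).
$$

The last two terms are $O(1)$ in $\mathrm L^1$. If $Q_{jl}\not\equiv0$, then $\theta=Q_{jl}/(a_l-a_j)$ is Lipschitz by Lemma 3.2(b). Hence

$$
\int_0^1Q_{jl}\overline{w_j}w_l'\,d\zeta=[\theta\Phi]_0^1-\int_0^1\theta'\Phi\,d\zeta+O(1)=O(1).
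$$

It remains to evaluate the left side of (4.5). We have $iV^*Nh=Jw'+\frac i2Qw$. As $F_1$ is fixed, the contribution of $\zeta=1$ is $O(1)$. At $\zeta=0$ the boundary condition reads $Jw'=-i\tilde Fw-\frac i2Qw$. Since $\tilde F$ is skew-adjoint,

$$
\operatorname{Im}w(0)^*\Lambda Jw'(0)=-\tfrac12w(0)^*[\Lambda,\tilde F]w(0)+O(1).
$$

This proves the lemma. ∎

We can now prove the main result.

**Theorem 4.4.** *Let Assumptions 2.1 and 3.1 hold, and let $F_1\in\mathfrak S$. For almost every $b\in\mathbb F^n$ there is a nonempty open set of matrices $F\in\mathfrak S$ for which the single-input, single-output system given by (4.1) with $B_0=b$ is exactly controllable and exactly observable in every time $T>0$.*

*Proof.* For almost every $b$, all entries of $\beta=V(0)^*b$ are nonzero, and Lemma 4.1 applies both for $P_0$ and for $-P_0^*$. Fix such a $b$. We call $\{1,\dots,n_+\}$ and $\{n_++1,\dots,n\}$ the sign blocks. Define

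$$
L_{jl}=\frac{\beta_j\overline{\beta_l}}{j-l}\quad\text{if } j\ne l \text{ lie in the same sign block},\qquad L_{jl}=0\quad\text{otherwise}.
$$

Then $L$ and $F_\star=V(0)^{-*}LV(0)^{-1}$ are skew-adjoint. If $\mathbb F=\mathbb R$, then $V_-=\overline{V_+}$, the two diagonal blocks of $L$ are complex conjugates, and $F_\star$ is real. So $F_\star\in\mathfrak S$ in both cases. For every $v$ supported in one sign block,

$$
v^*[\Lambda,L]v=|\beta^*v|^2-\sum_j|\beta_j|^2|v_j|^2.\tag{4.6}
$$

Suppose that, for some $F$, a quasimode satisfies $b^*h(0)\to0$. By Lemma 3.4, a subsequence of $w(0)$ converges to a vector $v$ supported in one sign block, with $\beta^*v=0$ and $|v|\ge c_0/\|V(0)\|$. Lemma 4.3 gives

$$
\big|v^*[\Lambda,\tilde F]v\big|\le c_3|v|^2,\tag{4.7}
$$

where $c_3>0$ does not depend on $F$. We take $c_3$ large enough to serve for both $P_0$ and $-P_0^*$.

Choose $\kappa$ with $\kappa\min_j|\beta_j|^2\ge2c_3$. By (4.6), inequality (4.7) is impossible for all $F$ in a neighbourhood of $\kappa F_\star$. These $F$ admit no quasimode with $b^*h(0)\to0$. By Lemma 4.1, almost every one of them also admits no eigenvector with $b^*h(0)=0$. Both statements hold for $P_0$ and for $-P_0^*$.

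Theorem 3.5 and Remark 2.4 now give exact observability and exact controllability in every time. The set of $F\in\mathfrak S$ with these properties is open, by Theorem 3.5 and the continuity of $\delta$ in $K$. ∎

**Corollary 4.5.** *Let $F$ and $b$ be as in Theorem 4.4, and suppose that $P_0+P_0^*\le0$ almost everywhere. Then, for every $\alpha>0$, the single damper $u=-\alpha y$ makes the system exponentially stable.*

*Proof.* The closed loop is of the form (1.1), hence well-posed. By (2.1),

$$
\|x(1)\|_X^2\le\|x(0)\|_X^2-2\alpha\|y\|_{\mathrm L^2(0,1)}^2.
$$

Exact observability and well-posedness of the open loop give $\|x(0)\|_X\lesssim\|y\|_{\mathrm L^2(0,1)}+\|u\|_{\mathrm L^2(0,1)}\lesssim\|y\|_{\mathrm L^2(0,1)}$. So the closed-loop semigroup has norm less than one at time $1$. ∎

## 5. Optimality of the assumptions

In this section $K$ is arbitrary. It need not be lossless, and inputs and outputs may be placed at both ends. We use small resonant perturbations of the density, an idea familiar from the counterexamples to wave observability of Castro and Zuazua [5], see also [4].

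We need an elementary fact. Let $v$ be a unit vector, $L$ a positive definite matrix and $d$ any vector. Then

$$
(M-i\gamma L)v=d\tag{5.1}
$$

has a solution with $\gamma\in\mathbb R$ and $M=M^*$, namely

$$
\gamma=-\frac{\operatorname{Im}v^*d}{v^*Lv},\qquad \tilde d=d+i\gamma Lv,\qquad M=\tilde dv^*+v\tilde d^*-(v^*\tilde d)vv^*.
$$

Let $\mathcal Z$ be the space of self-adjoint $\mathbb F^{n\times n}$-valued functions either in $C^1$ or in the Fréchet space $\bigcap_{\alpha<1}C^{1,\alpha}$. Let $\mathcal Z_s$ consist of the positive definite $\mathcal H\in\mathcal Z$ for which $P_2\mathcal H(\zeta)$ has $n$ distinct eigenvalues at every $\zeta$. This set is open and contains suitable constants. It is therefore a nonempty Baire space, and its smooth elements are dense.

**Theorem 5.1.** *Fix $P_2,P_1,P_0$ as in Assumption 2.1. For all $\mathcal H$ in a dense $G_\delta$ subset of $\mathcal Z_s$, no system (1.1) with $m<\nu$ is exactly controllable or exactly observable in any time.*

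*Proof.* We may assume that $\nu\ge2$ and $m=\nu-1$. It suffices to prove that for fixed $K$, $C$ and $\epsilon>0$, the open set

$$
\{\mathcal H\in\mathcal Z_s:\delta(\mathcal H,K,C)<\epsilon\}
$$

is dense. Indeed, intersect these sets over a countable dense family of pairs $(K,C)$ and over $\epsilon=1/q$, $q\in\mathbb N$. By Lemma 2.6, on the intersection $\delta$ vanishes for all $(K,C)$, so exact observability fails. The same argument for the dual data excludes exact controllability.

By the sign symmetry in Lemma 2.6 we may assume that $\nu=n_+$. Let $\mathcal H\in\mathcal Z_s$ be smooth, and take $V,R,Q$ from Lemma 3.2(b) and $Q_0$ from (4.4). Note that $Q_{jj}=0$. Assume for now that $Q_0$ is smooth. Below, $k\to\infty$. The amplitudes may depend on $k$, but they and all their derivatives stay bounded.

*Step 1: the perturbed density.* For $j\le\nu$ choose constants $\theta_j=O(k^{-1})$ such that

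$$
\mu_j=(1+\theta_j)R_{jj}^{1/2},\qquad \phi_j(\zeta)=k\int_0^\zeta\mu_j
$$

satisfy $\phi_j(1)\in2\pi\mathbb Z$. For large $k$, the functions $\mu_1,\dots,\mu_\nu$ are uniformly separated. Given a self-adjoint $\nu\times\nu$ matrix $M=O(1)$, to be chosen later, put

$$
(\Delta_+)_{jl}=2M_{jl}\sqrt{\mu_j\mu_l}\,\cos(\phi_j+\phi_l).
$$

If $\mathbb F=\mathbb C$, let $\mu_j=R_{jj}^{1/2}$ for $j>\nu$ and $\Delta=\operatorname{diag}(\Delta_+,0)$. If $\mathbb F=\mathbb R$, let $\mu_{\nu+j}=\mu_j$ and $\Delta=\operatorname{diag}(\Delta_+,\overline{\Delta_+})$. Set

$$
R^0=\operatorname{diag}(\mu_j^2),\qquad \mathcal H_k=V(R^0+k^{-2}\Delta)^{-1}V^*.
$$

Then $\mathcal H_k$ is $\mathbb F^{n\times n}$-valued. The difference $\mathcal H_k-\mathcal H$ is $O(k^{-1})$ in $C^1$ and $O(1)$ in $C^2$, so $\mathcal H_k\to\mathcal H$ in $\mathcal Z$.

For the density $\mathcal H_k$, let $h=Vw$ and $\lambda=\gamma+ik^2$ with real $\gamma=O(1)$. Then $iV^*(\mathcal A-\lambda)x=\mathcal Lw$, where

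$$
\mathcal L=\mathcal L_0+Q_0+\Delta-i\gamma R^0+O(k^{-2}),\qquad \mathcal L_0=J\partial_\zeta^2+iQ\partial_\zeta+k^2R^0.
$$

For a phase with $\psi'=k\xi$ and a vector amplitude $a$,

$$
\mathcal L_0(a\cos\psi)=k^2(R^0-\xi^2J)a\cos\psi-k(T_\xi a)\sin\psi+(Ja''+iQa')\cos\psi,\tag{5.2}
$$

with $T_\xi a=J(2\xi a'+\xi'a)+i\xi Qa$. Shifting $\psi$ by $\pi/2$ gives the formula for $a\sin\psi$.

*Step 2: an approximate solution.* Put $s_j=\mu_j^{-1/2}e_j$ for $j\le\nu$. Since $m<\nu$, there is a unit vector $v\in\mathbb C^\nu$ such that $C$ annihilates the pair of endpoint values of $V\sum_jv_js_j$.

For a scalar function $\alpha$, the $j$-th entry of $T_{\mu_j}(\alpha s_j)$ is $2\alpha'\mu_j^{1/2}$. The diagonal matrix $R^0-\mu_j^2J$ annihilates $e_j$ and is uniformly invertible on $e_j^\perp$. We can therefore define $g_j\perp e_j$ by

$$
(R^0-\mu_j^2J)g_j=v_jT_{\mu_j}s_j.
$$

With scalar functions $\alpha_j$ still to be chosen, put

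$$
w=\sum_{j\le\nu}\Big(v_js_j\cos\phi_j+k^{-1}(g_j+\alpha_js_j)\sin\phi_j\Big).
$$

By (5.2), the terms of orders $k^2$ and $k$ in $\mathcal Lw$ cancel. Using $2\cos(\phi_j+\phi_l)\cos\phi_l=\cos\phi_j+\cos(\phi_j+2\phi_l)$, we obtain

$$
\mathcal Lw=\sum_{j\le\nu}G_j\cos\phi_j+\sum_{j,l\le\nu}\mu_j^{1/2}M_{jl}v_l\cos(\phi_j+2\phi_l)\,e_j+O(k^{-1}).\tag{5.3}
$$

The $G_j$ are smooth amplitudes, and the $j$-th entry of $G_j$ is

$$
\mu_j^{1/2}\big(2\alpha_j'+(Mv)_j-i\gamma\mu_jv_j+\varrho_j\big),\tag{5.4}
$$

where $\varrho_j$ does not depend on $M$, $\gamma$ or the $\alpha_l$.

*Step 3: choice of the parameters.* The condition $\mathcal B_ex=K\mathcal C_ex$ prescribes $(w'(0),w'(1))$ as a fixed linear function of $(w(0),w(1))$. At the endpoints,

$$
w=\sum_jv_js_j,\qquad w'=\sum_j\big(v_js_j'+\mu_jg_j+\alpha_j\mu_j^{1/2}e_j\big).
$$

We choose $\alpha_j(0)$ and $\alpha_j(1)$ so that the first $\nu$ entries of $w'$ have the prescribed values at both ends.

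There are functions $\alpha_j$ with these endpoint values for which (5.4) vanishes, provided that (5.1) holds with

$$
L=\operatorname{diag}\Big(\int_0^1\mu_j\Big)_{j\le\nu},\qquad d_j=2\alpha_j(0)-2\alpha_j(1)-\int_0^1\varrho_j.
$$

We take the solution $M,\gamma$ given after (5.1), which is bounded in $k$.

*Step 4: corrections.* Every remaining term of order one in (5.3) has the form $a\cos\psi\,e_l$ with scalar $a$, where $(R^0-\xi^2J)_{ll}$ is bounded away from zero. We remove it by adding

$$
-k^{-2}\frac{a}{(R^0-\xi^2J)_{ll}}\cos\psi\,e_l
$$

to $w$. This leaves errors $O(k^{-1})$ in the equation and in the Cauchy data.

The entries $j>\nu$ of $w'(0)$ and $w'(1)$ are corrected by adding bounded multiples of

$$
k^{-1}e^{-k\mu_j(0)\zeta}e_j\qquad\text{and}\qquad k^{-1}e^{-k\mu_j(1)(1-\zeta)}e_j.
$$

Applied to the first function, $\mathcal L$ gives $O\big((1+k\zeta)e^{-k\mu_j(0)\zeta}\big)$, which is $O(k^{-1/2})$ in $\mathrm L^2$. The second is symmetric.

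The resulting function satisfies $|\mathcal C_ex|\gtrsim1$, while all three residuals in the definition of $\delta$ tend to zero. Hence $\delta(\mathcal H_k,K,C)\to0$.

If $Q_0$ is not smooth, we carry out the construction with a smooth $\hat Q_0$ in its place. Since $\limsup\|w\|_\infty$ is bounded independently of $\hat Q_0$, we obtain

$$
\limsup\delta(\mathcal H_k,K,C)\lesssim\|Q_0-\hat Q_0\|_{\mathrm L^2}.
$$

The right side can be made arbitrarily small, which proves the density. ∎

Together with Theorem 4.2, this shows that the minimal number of inputs in the class (1.1) is exactly $\nu$ for a generic $\mathcal H\in\mathcal Z_s$. By Theorem 4.4, it is one for every $\mathcal H\in\mathcal Z_s\cap C^{1,1}$. We next show that smoothness alone is not enough.

**Theorem 5.2.** *Let $\mathbb F=\mathbb C$, $n\ge2$, $P_2=-iI$ and $P_1=P_0=0$, so that $\nu=n$. There is a density $\mathcal H\in C^\infty$ for which no system (1.1) with $m<n$ is exactly controllable or exactly observable in any time.*

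*Proof.* With $R=\mathcal H^{-1}$ and $\lambda=\gamma+ik^2$, the equation $\mathcal Ax=\lambda x$ reads

$$
h''+(k^2-i\gamma)Rh=0.\tag{5.5}
$$

We first record a scalar fact. Let $\rho>0$ be smooth on $[a,b]$ and equal to $1$ near the endpoints, and let $\psi$ be continuous. Consider solutions of $g''+(k^2\rho+\psi+O(k^{-2}))g=0$ with bounded Cauchy data at $a$. As $k\to\infty$ with $k\int_a^b\sqrt\rho\in2\pi\mathbb Z$,

$$
g(b)=g(a)+o(1),\qquad g'(b)=g'(a)-\frac12\Big(c_\rho+\int_a^b\frac{\psi}{\sqrt\rho}\Big)g(a)+o(1),\tag{5.6}
$$

where $c_\rho\in\mathbb R$ depends only on $\rho$.

Indeed, the Liouville substitution $t=\int_a^\zeta\sqrt\rho$, $G=\rho^{1/4}g$ leads to $G_{tt}+(k^2+\Xi)G=0$. Here $\Xi$ is the sum of $\psi/\rho$, a real function determined by $\rho$, and $O(k^{-2})$. Variation of constants gives $G=G(0)\cos kt+O(k^{-1})$. It then shows that $G_t$ changes over the interval by $-G(0)\int\Xi\cos^2kt\,dt+o(1)$. Now (5.6) follows from the Riemann–Lebesgue lemma.

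For $q\ge1$ let $I_q=[2^{-q},2^{1-q}]$, and choose a smooth $\chi_q\ge0$ with support in the interior of $I_q$ and integral one. Let $(K_q,C_q)$ be a dense sequence of pairs with $m=n-1$. We construct self-adjoint matrices $M_q$ such that $R_q=I+\sum_{p\le q}\chi_pM_p$ has the following properties:

1. $\|\chi_qM_q\|_{C^q}\le2^{-q-1}$;
2. $\int_{I_q}\sqrt{1+\tau\chi_q}\in\mathbb Q$ for each eigenvalue $\tau$ of $M_q$;
3. $\delta(R_q^{-1},K_q,C_q)<1/q$.

Start with $R_0=I$, and suppose that $R_{q-1}$ has been constructed. Choose a unit vector $v$ with $C_q\binom vv=0$. For $h(0)=h(1)=v$, the boundary condition given by $K_q$ prescribes certain values $d_0,d_1$ of $h'(0),h'(1)$.

Solve (5.5) with $R=R_{q-1}+k^{-2}\chi_qM$, $h(0)=v$ and $h'(0)=d_0$, where $M=M^*$ and $\gamma\in\mathbb R$ are fixed. On each of the intervals $[0,2^{1-q}],I_{q-1},\dots,I_1$, the equation decouples in a constant orthonormal basis. By property 2, formula (5.6) applies on all of them along $k=2\pi r!$, $r\to\infty$. It gives

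$$
h(1)=v+o(1),\qquad h'(1)=d_0-\tfrac12(\hat M+M-i\gamma L)v+o(1).
$$

Here $L=\int_0^1R_{q-1}^{1/2}$, and $\hat M=\hat M^*$ depends only on $R_{q-1}$. By (5.1) we can choose $M$ and $\gamma$ so that $h'(1)\to d_1$. Then $M_q=k^{-2}M$ has properties 1 and 3 for large $r$.

The function $\tau\mapsto\int_{I_q}\sqrt{1+\tau\chi_q}$ is continuous and strictly increasing. An arbitrarily small change of the eigenvalues of $M_q$ therefore gives property 2, and it preserves property 3 by upper semicontinuity.

Each $M_q$ can be taken as small as we wish. Using upper semicontinuity again, we arrange that the limit $R=I+\sum_q\chi_qM_q$ satisfies $\delta(R^{-1},K_q,C_q)<1/q$ for all $q$. By property 1, $R$ is smooth and positive definite. By Lipschitz continuity, $\delta(R^{-1},K,C)=0$ for all $K$ and $C$. The sign symmetry in Lemma 2.6 gives the same for the dual data. Lemma 2.6 and Remark 2.4 complete the proof. ∎

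## 6. Examples

### 6.1. Schrödinger equations with a common input

For diagonal systems the coupling can be written down explicitly. Let $\mathcal H_1,\dots,\mathcal H_n\in C^1[0,1]$ be positive, let $h_j=\mathcal H_jx_j$, and let $\kappa\in\mathbb R\setminus\{0\}$. Consider

$$
\frac{\partial x_j}{\partial t}=-ih_j'',\qquad ih_j'(0)=\kappa\sum_{l\ne j}\frac{h_l(0)}{j-l}+u,\qquad h_j'(1)=0,\qquad y=\sum_jh_j(0).
$$

Applying (2.1) to each component and summing with weights $j$, we obtain

$$
\operatorname{Re}\langle A_Kx,\Lambda x\rangle_X=\frac\kappa2\big(|y|^2-|h(0)|^2\big),\qquad x\in D(A_K).
$$

Since $A_K$ is skew-adjoint, the left side vanishes for eigenvectors and tends to zero along quasimodes. Eigenvectors have $h(0)\neq0$, so Lemma 3.4 and Theorem 3.5 apply. The system is thus exactly controllable and observable in every positive time. The same boundary condition works for all choices of the $\mathcal H_j$, including identical ones.

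For comparison, let $\kappa=0$ and let the $\mathcal H_j$ be constant. The eigenvalues are then $i\pi^2\mathcal H_jl^2$, $l\ge0$. Zero has multiplicity $n$, and the nonzero eigenvalues of two branches are uniformly separated only if $\sqrt{\mathcal H_j/\mathcal H_{j'}}$ is badly approximable. An arbitrarily weak coupling removes both obstructions.

### 6.2. A family of Euler–Bernoulli beams

Consider $d$ beams with viscous interaction,

$$
\rho_j\frac{\partial^2w_j}{\partial t^2}+\frac{\partial^2}{\partial\zeta^2}\Big(EI_j\frac{\partial^2w_j}{\partial\zeta^2}\Big)+\sum_{l=1}^d\gamma_{jl}\frac{\partial w_l}{\partial t}=0,\qquad j=1,\dots,d,
$$

where $\rho_j,EI_j\in C^{1,1}$ are positive and the $\gamma_{jl}\in\mathrm L^\infty$ are real. With the state $(\rho_j\partial_tw_j,w_j'')_{j\le d}$, this is a real system with $n=2d$ and $P_1=0$. The matrices $P_2$ and $\mathcal H$ have the diagonal blocks

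$$
\begin{bmatrix}0&-1\\1&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1/\rho_j&0\\0&EI_j\end{bmatrix}.
$$

The eigenvalues of $P_2\mathcal H$ in the $j$-th block are $\pm i\sqrt{EI_j/\rho_j}$, so Assumption 3.1 always holds.

The vector $h$ collects the velocities and bending moments, and $Nh$ collects the shear forces and angular velocities. The choice $F_1=0$ corresponds to sliding ends at $\zeta=1$.

By Theorem 4.4, a real power-conserving interconnection at $\zeta=0$ makes the whole family exactly controllable from one real input in any time. If the symmetric part of $(\gamma_{jl})$ is nonnegative, in particular if $\gamma_{jl}=0$, one damper makes it exponentially stable. For the undamped family, [9, Theorem 4.7] uses $4d$ inputs.

## 7. Conclusion and perspectives

After a suitable lossless feedback of Robin type, $\max(n_+,n_-)$ inputs at one end control a second-order port-Hamiltonian system with $C^1$ density exactly, in any positive time. Within the class (1.1), this number cannot be lowered in general. For $C^{1,1}$ densities with constant multiplicities, one input is enough.

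Two questions remain open. The first is to compute the minimal number for a given density outside Assumption 3.1, for instance one with a single transversal crossing. The second is to extend the lower bounds to boundary conditions containing Dirichlet constraints, which do not belong to the class (1.1). Single-input reduction without feedback is a different problem, for which see [11].
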